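\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Smoothing alone stops the cycling of subgradient-free Nash equilibrium seeking in two-network zero-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed descent-ascent algorithms for two-network zero-sum games converge when the cost is strictly convex-concave, and with exact subgradients they can cycle when it is not. This paper asks whether strictness is still needed when the subgradients are replaced by the Gaussian two-variable oracles of Yue and Meng. We show that it is not. For Lipschitz convex-concave costs on the whole space, the states converge almost surely to an approximate Nash equilibrium without averaging, regularization or optimism. The speed is governed by the tail of the smoothing radius. With the best fixed radius, reaching duality gap $\epsilon$ takes $\exp(\Theta(\epsilon^{-4}))$ steps in the worst case. If the radius is drawn from a law with a Cauchy tail, the same update needs only $O(\epsilon^{-3}\log(1/\epsilon))$ accumulated step size, and hence polynomially many steps. No law of the radius improves the exponent $3$ in all dimensions. The main tool is a decomposition of the smoothed operator into a gradient and a remainder controlled by the symmetric part of its Jacobian.
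\end{abstract}

\section{Introduction}

In a two-network zero-sum game, two groups of agents play against each other, and each agent knows only one summand of its group's cost. The model was introduced in \cite{GC13}. A distributed subgradient algorithm for unbalanced graphs was given in \cite{Lou16}, and a mirror descent algorithm in \cite{Huang21}. Yue and Meng \cite{YM19} considered agents who can only measure their costs. Extending the oracle of \cite{NS17}, they let each agent perturb both players' variables by Gaussian vectors, and proved almost sure convergence to a neighborhood of the Nash equilibrium. The general convergence theorems for the states in these works assume a strictly convex-concave cost. The corresponding assumption in bandit learning is strict monotonicity \cite{BLM18}.

Strictness excludes matrix games, and some assumption appears unavoidable because descent-ascent cycles on bilinear costs \cite{MPP18}. The known remedies change the output or the update. They include averaging \cite{NO09}, proximal surrogates \cite{YLM24}, anchoring \cite{CZ26}, perturbed extragradient and optimistic steps \cite{ZLS26}, and negative step sizes \cite{SA25}. Closest to our setting, the authors of \cite{TK20} use Gaussian sampling in smooth, merely monotone games and add a Tikhonov term to obtain convergence. Last-iterate rates for a regularized bandit method appear in \cite{DWY24}. In these works the random perturbation serves to estimate a gradient, and the smoothing that it causes is an error to be bounded. The setting of \cite{YM19}, with a fixed radius and bounded subgradients, suggests a different question. \emph{Does the smoothing itself stop the cycling, and if so, how fast?} We are not aware of earlier work on it.

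This paper makes three contributions. First, we remove strictness from the convergence theorem of \cite{YM19} for untruncated Gaussian perturbations, without changing the algorithm. The same statement is false for exact subgradients. Second, we prove last-iterate rates. With a fixed radius $\mu$, the expected duality gap at step $k$ is $O(\mu+1/(\mu\sqrt{\log k}))$. With a heavy-tailed random radius, gap $\epsilon$ is reached in $\tilde O(\epsilon^{-8})$ steps, and a decreasing scale drives the expected gap to zero at a polynomial rate. Third, we give lower bounds. The logarithmic rate is exact, and for the step sizes considered, our heavy-tailed law is optimal up to logarithms and a factor $\epsilon^{-O(1/n)}$ in dimension $n$. These optimality statements concern the plain update. Methods that average or regularize can be faster.

Section II states the problem and Section III the algorithm. Section IV proves convergence and the rates. Section V gives the worst-case examples, and Section VI concludes.

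Notations: $\|\cdot\|$ is the Euclidean or operator norm, $\mathbb B^d$ is the closed unit ball of $\R^d$, and $s_+=\max\{s,0\}$. The Jacobian of a map $T$ is $T'$. We write $z=(x,y)$ and $w=(w_x,w_y)$ for points of $\R^n=\R^{n_1}\times\R^{n_2}$, and $\zeta=(\xi,\eta)$ for a standard Gaussian vector in $\R^n$. The symbol $\tilde O$ hides logarithmic factors.

\section{Preliminaries and Problem Statement}

\subsection{Graph theory}

Network $\iota\in\{1,2\}$ has a finite set of agents $\mathcal V_\iota$, a directed graph $\mathcal G_\iota$ with self-loops, and a row-stochastic adjacency matrix $A_\iota=[a_{\iota is}]$. If the graphs are strongly connected, the Perron--Frobenius theorem gives positive probability vectors $\rho_\iota$ with $\rho_\iota^\top A_\iota=\rho_\iota^\top$, and constants $C>0$, $\gamma\in(0,1)$, such that
\begin{equation}
|[A_\iota^k]_{is}-\rho_{\iota s}|\le C\gamma^k. \label{PF}
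\end{equation}
In particular, the positive numbers $\upsilon_{\iota s}^k=[A_\iota^k]_{ss}$ are bounded away from zero. Each agent can compute its own $\upsilon_{\iota s}^k$ by a consensus iteration \cite{MA16,YM19}.

\subsection{Convex analysis}

For a closed convex set $\Z$, let $P_\Z$ be the projection and $N_\Z$ the normal cone. A map $T:\R^n\to\R^n$ is monotone if $\langle T(z)-T(w),z-w\rangle\ge0$ for all $z,w$. If $T$ is monotone and Lipschitz, the projected flow
\begin{equation}
-\dot w(t)\in T(w(t))+N_\Z(w(t)),\qquad w(0)\in\Z, \label{flow}
\end{equation}
has a unique Lipschitz solution. Its residual $r(t)=\operatorname{dist}(0,T(w(t))+N_\Z(w(t)))$ is nonincreasing and equals $\|\dot w(t)\|$ for almost every $t$ \cite[Theorem 3.1]{Brezis}.

\subsection{Problem statement}

Agent $s\in\mathcal V_\iota$ can measure its local cost $f_{\iota s}$ at any point of $\R^n$. The first network minimizes $F=\sum_i f_{1i}$ over $x\in\mathcal X$, and the second maximizes it over $y\in\mathcal Y$. Both sets are nonempty, closed and convex. Let $\Z=\mathcal X\times\mathcal Y$ have diameter $D\in(0,\infty]$.

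\begin{assumption}\label{a1}
The functions $f_{\iota s}$ and $F$ are convex-concave and $L$-Lipschitz on $\R^n$, and $F=\sum_j f_{2j}$ on $\R^n$.
\end{assumption}

\begin{assumption}\label{a2}
Both graphs are strongly connected, and every agent has an in-neighbor in the other network.
\end{assumption}

These assumptions are in force throughout. They are the conditions of \cite{YM19}, imposed wherever measurements are taken, with strictness deleted. We measure accuracy by the duality gap
\[
\Gap(z)=\sup_{w\in\Z}\Lambda(z,w),\quad \Lambda(z,w)=F(x,w_y)-F(w_x,y).
\]
On $\Z$ it is nonnegative and vanishes exactly at the Nash equilibria.

\begin{remark}
Every $L$-Lipschitz convex-concave $F$ on a compact $\Z$, such as a matrix game, has the Lipschitz convex-concave extension
\[
\min_{x'\in\mathcal X}\max_{y'\in\mathcal Y}\{F(x',y')+L\|x-x'\|-L\|y-y'\|\}.
\]
Thus the global Lipschitz condition restricts the measurements outside $\Z$ rather than the game on $\Z$. It cannot be dropped, since smoothing does not change the function $xy$ on $\R^2$.
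\end{remark}

Below, $C$ and $c$ are positive constants that depend only on $n$, $L$, $D$, the adjacency matrices and the step sizes, and also on the initial states if $D=\infty$. They never depend on $k$, on the radius or its law, or otherwise on the costs.

\section{Distributed subgradient-free algorithm with a random radius}

\subsection{Smoothed cost functions}

A \emph{radius law} is a probability measure $\nu$ on $[\mu,\infty)$ for some $\mu>0$. For $\sigma\sim\nu$ independent of $\zeta$, and a Lipschitz function $f$, put
\[
f_\nu(z)=\E[f(z+\sigma\zeta)-f(\sigma\zeta)].
\]
The subtracted term only ensures integrability. A number in place of $\nu$ stands for a point mass. Define $\Lambda_\nu$ and $\Gap_\nu$ from $F_\nu$, and let
\[
T_\nu=(\nabla_xF_\nu,-\nabla_yF_\nu),\qquad S_\nu=\tfrac12(T_\nu'+T_\nu'^{\top}).
\]
The function $F_\nu$ is smooth, convex-concave and $L$-Lipschitz. Hence
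\begin{equation}
\langle T_\nu(w),z-w\rangle\le\Lambda_\nu(z,w)\le\langle T_\nu(z),z-w\rangle, \label{sand}
\end{equation}
and $\Lambda_\nu$ is $2L$-Lipschitz in each argument. By (\ref{sand}) and Gaussian integration by parts,
\begin{equation}
\|T_\nu\|\le L,\qquad \|T_\nu'\|\le L/\mu,\qquad S_\nu\succeq0. \label{basic}
\end{equation}
For $z,w\in\Z$, the difference $F((x,w_y)+\sigma\zeta)-F((w_x,y)+\sigma\zeta)$ is at most $LD$ in absolute value and is $2L\|\zeta\|$-Lipschitz in $\sigma$. So for any coupling of $\sigma\sim\nu$ and $\sigma'\sim\nu'$,
\begin{equation}
|\Lambda_\nu-\Lambda_{\nu'}|\le2L\,\E\min\{\sqrt n|\sigma-\sigma'|,D\}\quad\text{on }\Z\times\Z. \label{bias}
\end{equation}
Taking $\sigma'=0$ compares $\Lambda_\nu$ with $\Lambda$.

Our heavy-tailed law, denoted by $\nu[\mu]$, is that of
\begin{equation}
\sigma=\sqrt{\mu^2+s^2},\quad s\ge0\text{ with density }\frac{2\mu}{\pi(\mu^2+s^2)}. \label{law}
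\end{equation}
Equivalently, $\sigma=\mu/\cos\vartheta$ with $\vartheta$ uniform on $[0,\pi/2)$. Couple two such radii through $\vartheta$ and use $\mathbb P(1/\cos\vartheta>u)\le1/u$. Then (\ref{bias}) gives, with $h=|\mu-\mu'|$,
\begin{equation}
|\Lambda_{\nu[\mu]}-\Lambda_{\nu[\mu']}|\le Ch\log(2+D/h). \label{bias2}
\end{equation}
This includes $\mu'=0$, where $\Lambda_{\nu[0]}$ means $\Lambda$.

\subsection{The algorithm}

The initial states $x_i^0\in\mathcal X$ and $y_j^0\in\mathcal Y$ are deterministic. At step $k$, agent $i\in\mathcal V_1$ forms $z_{1i}^k=(x_i^k,\Pi_{1i}^k)$, where $\Pi_{1i}^k$ is a convex combination of the states of its neighbors in $\mathcal V_2$. Agent $j\in\mathcal V_2$ forms $z_{2j}^k=(\Pi_{2j}^k,y_j^k)$ in the same way. Each agent draws its own fresh independent $\sigma\sim\nu_k$ and $\zeta$, and computes
\begin{align*}
g_{1i}^k&=\sigma^{-1}[f_{1i}(z_{1i}^k+\sigma\zeta)-f_{1i}(z_{1i}^k)]\,\xi,\\
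g_{2j}^k&=\sigma^{-1}[f_{2j}(z_{2j}^k+\sigma\zeta)-f_{2j}(z_{2j}^k)]\,\eta.
\end{align*}
With step sizes $\alpha_k>0$, the update is
\begin{equation}
\begin{aligned}
x_i^{k+1}&=P_{\mathcal X}\Big(\sum\nolimits_s a_{1is}x_s^k-\frac{\alpha_k}{\upsilon_{1i}^k}g_{1i}^k\Big),\\
y_j^{k+1}&=P_{\mathcal Y}\Big(\sum\nolimits_s a_{2js}y_s^k+\frac{\alpha_k}{\upsilon_{2j}^k}g_{2j}^k\Big).
\end{aligned}\label{alg}
\end{equation}
For $\sigma\equiv\mu$ this is the algorithm of \cite{YM19} with untruncated Gaussian vectors. Let $\mathcal F_k$ be generated by the draws before step $k$. Each oracle has norm at most $L\|\zeta\|^2$, whatever the radius. As in \cite{NS17}, the conditional means of the oracles are $\nabla_x(f_{1i})_{\nu_k}(z_{1i}^k)$ and $\nabla_y(f_{2j})_{\nu_k}(z_{2j}^k)$.

We write $z^k=(x_i^k,y_j^k)$ for an arbitrary fixed pair of agents, and set
\begin{align*}
\bar z^k&=(\bar x^k,\bar y^k)=\Big(\sum\nolimits_i\rho_{1i}x_i^k,\sum\nolimits_j\rho_{2j}y_j^k\Big),\\
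e_k&=\max\nolimits_i\|x_i^k-\bar x^k\|+\max\nolimits_j\|y_j^k-\bar y^k\|,\\
V_k(w)&=\sum\nolimits_i\rho_{1i}\|x_i^k-w_x\|^2+\sum\nolimits_j\rho_{2j}\|y_j^k-w_y\|^2.
\end{align*}
Note that $V_k(w)=\|\bar z^k-w\|^2+V_k(\bar z^k)$ and $V_k(\bar z^k)\le e_k^2$. The next lemma contains the usual consensus and descent estimates (cf.\ \cite{MA16,YM19}), in a form that is uniform in the radius law. It is proved in Appendix A.

\begin{lemma}\label{fejer}
Let $\beta_k=\gamma^k+\sum_{l\le k}\gamma^{k-l}\alpha_l$. Then $\E e_k^2\le C\beta_k^2$, and for every $\mathcal F_k$-measurable $w\in\Z$,
\begin{align}
\E[V_{k+1}(w)|\mathcal F_k]\le{}&V_k(w)-2\alpha_k\Lambda_{\nu_k}(\bar z^k,w)\notag\\
&+C\alpha_k(\alpha_k+e_k+\gamma^k\|\bar z^k-w\|). \label{descent}
\end{align}
\end{lemma}

\section{Main results}

\subsection{Almost sure convergence without strictness}

A rotation field grows linearly, so a bounded monotone field cannot rotate without having curvature somewhere. Gaussian smoothing spreads that curvature to every point. The following lemma, proved in Appendix B, makes this quantitative.

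\begin{lemma}\label{gauss}
Let $\nu$ be a radius law on $[\mu,\infty)$. For all $z,z_0,u\in\R^n$ and $R>0$,
\begin{align*}
|\langle T_\nu(z)-T_\nu(z_0),u\rangle|\le{}&Re^{R^2/\mu^2}\sqrt{\tfrac{2L}{\mu}\,u^\top S_\nu(z)u}\\
&+\tfrac{2L}{R}\|z-z_0\|\,\|u\|.
\end{align*}
\end{lemma}

\begin{theorem}\label{t1}
Let $\nu_k=\nu$ be any radius law, and let $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Suppose that $F_\nu$ has a saddle point on $\Z$, as it does when $D<\infty$. Then almost surely all pairs $(x_i^k,y_j^k)$ converge to a common, possibly random, saddle point $\hat z$ of $F_\nu$. Moreover,
\[
\Gap(\hat z)\le2L\,\E\min\{\sqrt n\sigma,D\},
\]
which is at most $2L\sqrt n\mu$ for the fixed radius $\mu$.
\end{theorem}

\noindent\textbf{Proof:} Young's convolution inequality gives $\sum\beta_k^2<\infty$. By Lemma \ref{fejer}, almost surely $e_k\to0$ and $\sum\alpha_ke_k<\infty$. Let $w$ be a saddle point of $F_\nu$, so that $\Lambda_\nu(\cdot,w)\ge0$ on $\Z$. Insert $\|\bar z^k-w\|\le1+V_k(w)$ in (\ref{descent}). The Robbins--Siegmund theorem \cite{RS71} shows that almost surely $V_k(w)$ converges and $\sum\alpha_k\Lambda_\nu(\bar z^k,w)<\infty$. Applying this to a countable dense set of saddle points, we obtain an event of probability one on which $\|\bar z^k-w\|$ converges for every saddle point $w$.

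On this event, fix $w$ in the countable set. Since $\sum\alpha_k=\infty$, the bounded sequence $\bar z^k$ has a cluster point $\hat z$ with $\Lambda_\nu(\hat z,w)=0$. Put $u=\hat z-w$. The convex function $s\mapsto\Lambda_\nu(w+su,w)$ is nonnegative on $[0,1]$ and zero at both ends, so it vanishes on $[0,1]$. Its first two derivatives at $0$ give
\[
\langle T_\nu(w),u\rangle=0,\qquad u^\top S_\nu(w)u=0.
\]
Lemma \ref{gauss} with $z=w$ and $R\to\infty$ now shows that $\langle T_\nu(\cdot),u\rangle$ is constant on $\R^n$. Thus $T_\nu'^{\top}u=0$ everywhere. It follows that $u^\top S_\nu u=0$, then $S_\nu u=0$, and finally $T_\nu'u=2S_\nu u-T_\nu'^{\top}u=0$ everywhere. Hence $T_\nu(\hat z)=T_\nu(w)$, and for all $z\in\Z$,
\[
\langle T_\nu(\hat z),z-\hat z\rangle=\langle T_\nu(w),z-w\rangle\ge0.
\]
By (\ref{sand}), $\hat z$ is a saddle point of $F_\nu$. So $\|\bar z^k-\hat z\|$ converges, and its limit must be zero. The bound on the gap follows from (\ref{bias}). \hfill$\square$

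\begin{remark}
The argument shows that $T_\nu$ is paramonotone in the sense of \cite{Iusem}. It need not be strictly monotone, and the saddle point need not be unique.
\end{remark}

\subsection{Convergence rate with a fixed radius}

From now on, $\mu\le D<\infty$ in all upper bounds, and
\[
\alpha_k=\alpha_0(k+1)^{-\theta},\qquad 0<\theta<1.
\]
Both of our rates come from an inequality of the form
\begin{equation}
|\langle T_\nu(z)-\nabla\Phi(z),u\rangle|\le\Gamma\sqrt{u^\top S_\nu(z)u}+\delta\|u\| \label{star}
\end{equation}
for all $z\in\Z$ and $u\in\R^n$, where $\Phi\in C^1(\R^n)$, $\Gamma\ge0$ and $\delta>0$. It says that, up to $\delta$, the operator departs from a gradient only in directions in which the flow loses speed. Write $\osc\Phi=\max_\Z\Phi-\min_\Z\Phi$. The next lemma is proved in Appendix C.

\begin{lemma}\label{rate}
Suppose that (\ref{star}) holds.
\begin{enumerate}
\item[(i)] Every solution of (\ref{flow}) with $T=T_\nu$ satisfies
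\[
r(t)\le\bar r(t):=4\delta+4\sqrt{(\osc\Phi+\Gamma^2)/t}.
\]
\item[(ii)] Let $k_0<k$, $\nu_k=\nu$ and $t=\sum_{l=k_0}^{k-1}\alpha_l$. If $|\Lambda_{\nu_l}-\Lambda_\nu|\le\Delta$ on $\Z\times\Z$ for $k_0\le l<k$, then
\[
\E\Gap_\nu(z^k)\le D\bar r(t)+C\Big(\sum_{l=k_0}^{k-1}\alpha_l^2+t\Delta\Big)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{theorem}\label{t2}
Let $\sigma\equiv\mu$ and $\theta\in(1/2,1)$. For all $k\ge2$,
\[
\E\Gap(z^k)\le2L\sqrt n\,\mu+\frac{C}{\mu\sqrt{\log k}}.
\]
\end{theorem}

\noindent\textbf{Proof:} Fix $z_0\in\Z$ and let $R=\frac\mu2\sqrt{(1-\theta)\log k}$. By Lemma \ref{gauss}, (\ref{star}) holds with $\Phi(z)=\langle T_\mu(z_0),z\rangle$ and
\[
\osc\Phi\le LD,\quad\delta=2LD/R,\quad\Gamma^2\le Ck^{(1-\theta)/2}\log k.
\]
Apply Lemma \ref{rate} with $k_0=\lfloor k/2\rfloor$ and $\Delta=0$. Then $t\ge ck^{1-\theta}$, and $\E\Gap_\mu(z^k)$ is at most
\[
\frac{C}{\mu\sqrt{\log k}}+Ck^{-(1-\theta)/4}\sqrt{\log k}+Ck^{1/2-\theta}.
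\]
The first term absorbs the others because $\mu\le D$. Adding (\ref{bias}) completes the proof. \hfill$\square$

\subsection{Convergence rate with a heavy-tailed radius}

A fixed radius is slow because the curvature may lie far from $\Z$, where Gaussian measurements are rare. For the law (\ref{law}), the next lemma lets $\delta$ tend to zero while $\Gamma$ stays fixed. Its proof, in Appendix D, applies to the smoothing of any bounded monotone operator.

\begin{lemma}\label{heavy}
Let $\nu=\nu[\mu]$. There is an absolute constant $c_0$ such that, for every $\delta\in(0,L]$, (\ref{star}) holds for some $\Phi$ with
\[
\Gamma^2=c_0L\sqrt n\,D^2/\mu,\qquad\osc\Phi\le2\Gamma^2.
\]
\end{lemma}

\begin{theorem}\label{t3}
The following bounds hold for all $k\ge2$.
\begin{enumerate}
\item[(i)] If $\nu_k=\nu[\mu]$ and $\theta\in(1/2,1)$, then $\E\Gap(z^k)$ is at most
\[
C\Big(\mu\log\big(2+\tfrac D\mu\big)+\frac1{\sqrt{\mu k^{1-\theta}}}+k^{\frac12-\theta}\Big).
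\]
\item[(ii)] If $\nu_k=\nu[\mu_k]$ with $\mu_k=D(k+1)^{-1/12}$, and $\theta=5/12$, then
\[
\E\Gap(z^k)\le Ck^{-1/12}\log k.
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof:} Combine Lemmas \ref{rate} and \ref{heavy} and let $\delta\to0$. Both parts of Lemma \ref{rate} then hold with
\[
\bar r(t)=4D\sqrt{3c_0L\sqrt n/(\mu t)}.
\]
For (i), take $k_0=\lfloor k/2\rfloor$ and $\Delta=0$, and add (\ref{bias2}) with $\mu'=0$.

For (ii), we may assume $k\ge27$, since $\Gap\le LD$. Take $k_0=k-\lceil k^{2/3}\rceil\ge k/2$. Then $ck^{1/4}\le t\le Ck^{1/4}$ and $\sum_{l=k_0}^{k-1}\alpha_l^2\le Ck^{-1/6}$. Also $\mu_{k_0}-\mu_k\le Ck^{-5/12}$, so (\ref{bias2}) allows $t\Delta\le Ck^{-1/6}\log k$. Finally, $(\mu_kt)^{-1/2}\le Ck^{-1/12}$, and (\ref{bias2}) gives $|\Gap-\Gap_{\nu_k}|\le Ck^{-1/12}\log k$. Substituting these bounds proves (ii). \hfill$\square$

\section{Worst-case examples}

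The lower bounds already hold with one agent in each network. Fix $d\ge1$ and $\theta\in(1/2,1)$, and take
\[
\mathcal X=\mathcal Y=[-1,1]\times\mathbb B^d,\qquad L=2,\qquad n=2d+2.
\]
For a time-independent radius law $\nu$, let $K(\epsilon,\nu)\le\infty$ be the least $K$ such that $\E\Gap(z^k)\le\epsilon$ for all $k\ge K$, all initial states and all costs satisfying Assumption \ref{a1}.

Write $x=(p,\tilde x)$ and $y=(q,\tilde y)$ with $p,q\in\R$. For $B\ge10$, consider two choices of a number $\lambda$ and convex $1$-Lipschitz functions $\Theta_\pm$:
\begin{align*}
\text{(a)}\quad&\lambda=1,\qquad\Theta_\pm(x)=|p\pm B|-B;\\
\text{(b)}\quad&\lambda=B^{-d-1},\\
&\Theta_\pm(x)=\max\{\lambda(|p\pm B|-B),\ \|\tilde x\|-8\}.
\end{align*}
In both cases let $\omega=\lambda/B$, $\Theta=(\Theta_++\Theta_-)/2$, $\phi=(\Theta_+-\Theta_-)/(2\lambda)$, and
\begin{equation}
F(x,y)=\Theta(x)-\Theta(y)+\omega\,\phi(x)\phi(y). \label{hard}
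\end{equation}
We have $|\phi|\le B$. Up to an additive constant, $F(\cdot,y)$ is therefore a convex combination of $\Theta_\pm$, with weights $(1\pm\phi(y)/B)/2$. The same holds for $-F(x,\cdot)$, with weights $(1\mp\phi(x)/B)/2$. So $F$ satisfies Assumption \ref{a1}.

Within distance $6$ of $\Z$ we have $F=\omega pq$, and hence $\Gap(z)=\omega(|p|+|q|)$ on $\Z$. Choice (a) places the curvature at distance about $B$. Choice (b) also hides most of the curvature in $p$ and $q$ in a narrow region, which isotropic measurements rarely hit at any radius. The next lemma is proved in Appendix E.

\begin{lemma}\label{low}
Start (\ref{alg}) on the game (\ref{hard}) at $p=1/2$, with all other coordinates zero. Let $b=\E e^{-6/\sigma^2}$. Then
\[
\E\Gap(z^k)\ge\omega\big(\tfrac14-C\kappa k^{1-\theta}-C(\omega^2+b)\big),
\]
where $\kappa=\E[\sigma^{-1}e^{-(B-1)^2/(2\sigma^2)}]$ in case (a) and $\kappa=\lambda^2b$ in case (b).
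\end{lemma}

\begin{theorem}\label{t4}
The following hold for all sufficiently small $\epsilon$.
\begin{enumerate}
\item[(i)] Over all fixed radii,
\[
e^{c\epsilon^{-4}}\le\inf_{\mu>0}K(\epsilon,\mu)\le e^{C\epsilon^{-4}}.
\]
\item[(ii)] If $\theta\in[5/8,1)$, then over all radius laws,
\[
c\,\epsilon^{-3+\frac4{n+2}}\le\inf_\nu K(\epsilon,\nu)^{1-\theta}\le C\epsilon^{-3}\log\tfrac1\epsilon.
\]
\end{enumerate}
\end{theorem}

Here $K^{1-\theta}$ has the order of the accumulated step size $\sum_{k<K}\alpha_k$. For $\theta=5/8$, the upper bound is $K=\tilde O(\epsilon^{-8})$.

\medskip
\noindent\textbf{Proof:} The upper bound in (i) is Theorem \ref{t2} with $\mu=c\epsilon$. The upper bound in (ii) is Theorem \ref{t3}(i) with $\mu=c\epsilon/\log(1/\epsilon)$, because $\theta-\frac12\ge\frac{1-\theta}3$ when $\theta\ge5/8$.

For the lower bounds, suppose that $K=K(\epsilon,\nu)<\infty$. Let $b'=\mathbb P(\sigma\zeta_1>3)$ and consider the cost $(p-2)_+-b'p/2$. Its smoothed derivative in $p$ is at least $b'/2$ on $[-1,1]$. By Theorem \ref{t1}, $p^k\to-1$ almost surely, and the gap there is $b'$. Bounded convergence gives $b'\le\epsilon$. Since $\mathbb P(\zeta_1>s)\ge ce^{-2s^2/3}$ for $s\ge0$, we obtain $b\le C\epsilon$.

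Now choose $B$ in (\ref{hard}) so that $\omega=9\epsilon$. For small $\epsilon$ we have $B\ge10$, and Lemma \ref{low} at $k=K$ gives
\begin{equation}
K^{1-\theta}\ge c/\kappa. \label{Klow}
\end{equation}
In case (b), $\lambda=\omega^{(d+1)/(d+2)}$, so $\kappa\le C\epsilon^{3-2/(d+2)}$. This proves (ii).

For a fixed radius $\mu$, consider also the cost $|p|+p/2$. Its smoothing is minimized over $\R$ at $\mu$ times the lower quartile of $\zeta_1$, and this quartile is below $-2/3$. The limiting gap is thus at least $\min\{\mu,1\}/3$, which forces $\mu\le3\epsilon$. In case (a), $B=1/(9\epsilon)$, and so
\[
\kappa=\mu^{-1}e^{-(B-1)^2/(2\mu^2)}\le e^{-c\epsilon^{-4}}.
\]
Now (\ref{Klow}) proves (i). \hfill$\square$

\begin{remark}\label{trunc}
Theorem \ref{t1} needs the unbounded support of the perturbations. Suppose that $\xi$ and $\eta$ are truncated to the same centered cube or ball, as \cite{YM19} allows, with $\mu\|\zeta\|\le6$, or that exact subgradients are used. On the game (\ref{hard}) the agents then see only $\omega pq$, and the mean update in $(p,q)$ is orthogonal to $(p,q)$. The proof of Lemma \ref{low} applies with $\kappa$ and $b$ replaced by zero. For a large $B$ independent of $\mu$, it gives $\E\Gap(z^k)\ge\omega/8$ for every $k$.
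\end{remark}

\section{Conclusion}

For globally Lipschitz costs, the smoothing built into the Gaussian two-variable oracles makes strict convexity-concavity unnecessary. A fixed radius gives a logarithmic worst-case rate. A Cauchy-tailed radius gives a polynomial rate with the same measurements and communication per step, and its exponent is the best one valid in all dimensions for the step sizes of Theorem \ref{t4}(ii). We have not determined the exact exponent in a fixed dimension, or the best rate over time-varying radius laws and general step sizes.

\section*{Appendix A\\ Proof of Lemma \ref{fejer}}

Let $\hat x_i^k=\sum_sa_{1is}x_s^k\in\mathcal X$ and $\varepsilon_i^k=x_i^{k+1}-\hat x_i^k$. The projection is nonexpansive, so $\|\varepsilon_i^k\|\le C\alpha_k\|g_{1i}^k\|$ and $\E\|\varepsilon_i^k\|^2\le C\alpha_k^2$. Iterating (\ref{alg}) gives
\begin{align*}
x_i^k-\bar x^k={}&\sum\nolimits_s([A_1^k]_{is}-\rho_{1s})(x_s^0-\bar x^0)\\
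&+\sum\nolimits_{l<k}\sum\nolimits_s([A_1^{k-1-l}]_{is}-\rho_{1s})\varepsilon_s^l.
\end{align*}
The same formula holds in the second network. Minkowski's inequality and (\ref{PF}) yield $\E e_k^2\le C\beta_k^2$.

Next, nonexpansiveness, convexity of $\|\cdot\|^2$ and $\rho_1^\top A_1=\rho_1^\top$ give
\begin{align*}
&\sum\nolimits_i\rho_{1i}\|x_i^{k+1}-w_x\|^2\le\sum\nolimits_i\rho_{1i}\|x_i^k-w_x\|^2\\
&\quad-2\alpha_k\sum\nolimits_i\frac{\rho_{1i}}{\upsilon_{1i}^k}\langle g_{1i}^k,\hat x_i^k-w_x\rangle+C\alpha_k^2\sum\nolimits_i\|g_{1i}^k\|^2.
\end{align*}
Take conditional expectations. By (\ref{PF}), replacing $\rho_{1i}/\upsilon_{1i}^k$ by $1$ costs at most $C\alpha_k\gamma^k(e_k+\|\bar z^k-w\|)$. For $f=(f_{1i})_{\nu_k}$, convexity in $x$ and the Lipschitz bound give
\[
\langle\nabla_xf(z_{1i}^k),\hat x_i^k-w_x\rangle\ge f(\bar z^k)-f(w_x,\bar y^k)-Ce_k.
\]
The sum over $i$ is at least $F_{\nu_k}(\bar z^k)-F_{\nu_k}(w_x,\bar y^k)-Ce_k$. The corresponding sum for the second network is at least $F_{\nu_k}(\bar x^k,w_y)-F_{\nu_k}(\bar z^k)-Ce_k$. Adding the two proves (\ref{descent}).

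\section*{Appendix B\\ Proof of Lemma \ref{gauss}}

We first test monotonicity at a distant point, in the spirit of the bounded-range arguments of \cite{BH76}. Assume $\|u\|=1$. Monotonicity between $z+Ru$ and $z_0$, with $\|T_\nu\|\le L$, gives
\[
\langle T_\nu(z_0),u\rangle\le\langle T_\nu(z+Ru),u\rangle+2L\|z-z_0\|/R.
\]
Hence $\langle T_\nu(z_0)-T_\nu(z),u\rangle$ is at most
\begin{equation}
\int_0^Ru^\top S_\nu(z+su)u\,ds+2L\|z-z_0\|/R. \label{line}
\end{equation}

The integrand is bounded by the Gaussian Harnack inequality (cf.\ \cite{Wang97}), as follows. Fix $\sigma\ge\mu$, and let $\tau=\sigma/\sqrt2$ and $\psi=u^\top S_\tau u$. Then $0\le\psi\le2L/\mu$ by (\ref{basic}), and $u^\top S_\sigma u=\E\psi(\cdot+\tau\zeta)$. Shifting the Gaussian and using the Cauchy--Schwarz inequality, we get
\begin{align*}
u^\top S_\sigma(z+su)u&=\E\big[\psi(z+\tau\zeta)e^{s\langle u,\zeta\rangle/\tau-s^2/(2\tau^2)}\big]\\
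&\le e^{s^2/\sigma^2}\big(\E\psi(z+\tau\zeta)^2\big)^{1/2}\\
&\le e^{s^2/\mu^2}\sqrt{\tfrac{2L}\mu\,u^\top S_\sigma(z)u}.
\end{align*}
Average over $\sigma\sim\nu$, apply Jensen's inequality, and substitute in (\ref{line}). Replacing $u$ by $-u$ gives the other sign.

\section*{Appendix C\\ Proof of Lemma \ref{rate}}

(i) Let $w_h(t)=w(t+h)$. Monotonicity of $N_\Z$ gives, almost everywhere,
\[
\tfrac12\tfrac d{dt}\|w_h-w\|^2\le-\langle T_\nu(w_h)-T_\nu(w),w_h-w\rangle.
\]
Integrate over $[t/2,t]$ and use $\|w_h(t/2)-w(t/2)\|\le h\,r(t/2)$. Dividing by $h^2$ and letting $h\downarrow0$, we obtain by dominated convergence
\begin{equation}
\int_{t/2}^t\dot w^\top S_\nu(w)\dot w\le\tfrac12r(t/2)^2. \label{diss}
\end{equation}
For almost every $t$, the vector $v=-\dot w(t)-T_\nu(w(t))$ lies in $N_\Z(w(t))$. The function $\langle v,w(\cdot)\rangle$ is then maximal at $t$, so $\langle v,\dot w(t)\rangle=0$. Thus $r^2=-\langle T_\nu(w),\dot w\rangle$. By (\ref{star}) and $\delta r\le(r^2+\delta^2)/2$,
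\[
\tfrac12r^2\le-\tfrac d{dt}\Phi(w)+\Gamma\sqrt{\dot w^\top S_\nu(w)\dot w}+\tfrac12\delta^2.
\]
Integrate over $[t/2,t]$. Since $r$ is nonincreasing, (\ref{diss}) and the Cauchy--Schwarz inequality give
\[
r(t)^2\le\frac{4\osc\Phi}t+\frac{2\Gamma}{\sqrt t}\,r(t/2)+\delta^2.
\]
Let $Q=\sup_{t>0}4r(t)/\bar r(t)$, which is finite because $r\le L$ and $\delta>0$. As $\bar r(t/2)\le\sqrt2\,\bar r(t)$, the last inequality implies $Q^2\le4+2\sqrt2Q$. Hence $Q<4$.

(ii) We compare the algorithm with the flow, as in the ODE method of stochastic approximation. Start (\ref{flow}) at $w(0)=\bar z^{k_0}$ and put $w^l=w(\sum_{l'=k_0}^{l-1}\alpha_{l'})$. These points are $\mathcal F_{k_0}$-measurable. By (\ref{flow}) and (\ref{sand}),
\[
\tfrac d{dt}V_l(w(t))\le2\langle T_\nu(w),\bar z^l-w\rangle\le2\Lambda_\nu(\bar z^l,w(t)).
\]
Since $\|\dot w\|\le L$, integration over one step gives
\[
V_l(w^{l+1})\le V_l(w^l)+2\alpha_l\Lambda_\nu(\bar z^l,w^{l+1})+2L^2\alpha_l^2.
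\]
Add (\ref{descent}) at step $l$ with $w=w^{l+1}$. The two $\Lambda$ terms cancel up to $2\alpha_l\Delta$. For our step sizes $\gamma^l\le\beta_l\le C\alpha_l$, so
\[
\E V_{l+1}(w^{l+1})\le\E V_l(w^l)+C\alpha_l^2+2\alpha_l\Delta.
\]
Also $\E V_{k_0}(w^{k_0})\le\E e_{k_0}^2\le C\alpha_{k_0}^2$. Summation yields
\[
\E\|z^k-w^k\|^2\le C\,\E V_k(w^k)\le C\Big(\sum_{l=k_0}^{k-1}\alpha_l^2+t\Delta\Big).
\]
By (\ref{sand}), $\Gap_\nu(w^k)\le Dr(t)$. The claim follows from (i), since $\Gap_\nu$ is $2L$-Lipschitz.

\section*{Appendix D\\ Proof of Lemma \ref{heavy}}

We recover the operator, up to a gradient, by integrating the symmetric part of its Jacobian along random rays. This resembles the Ces\`aro--Volterra formula of linear elasticity.

Let $W=T_\mu$ and $H=S_\mu$. Put $W_s=\E W(\cdot+s\zeta)$ and $H_s=\E H(\cdot+s\zeta)$, so that $W_s=T_{\sqrt{\mu^2+s^2}}$. If $m$ is the distribution function of $s$ in (\ref{law}), then $T_\nu=\int W_s\,dm(s)$ and $S_\nu=\int H_s\,dm(s)$. Fix $z_0\in\Z$ and let $R=LD/\delta\ge D$. Integration by parts gives
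\begin{equation}
T_\nu=U-\int_0^Rm(s)\,\partial_sW_s\,ds, \label{parts}
\end{equation}
where $U=m(R)W_R+\int_R^\infty W_s\,dm(s)$. By (\ref{basic}), $U$ is $(L/R)$-Lipschitz, so $\|U(z)-U(z_0)\|\le\delta$ on $\Z$.

Since $W'=2H-W'^{\top}$, we have
\begin{equation}
\partial_sW_s(z)=2\E[H(z+s\zeta)\zeta]-\nabla_z\E\langle W(z+s\zeta),\zeta\rangle. \label{ray}
\end{equation}
For $s>D$ we extract a further gradient from the first term. Let $h=(z-z_0)/s$ and $\ell_s=\exp(-\langle h,\zeta\rangle-\|h\|^2/2)$. Shifting the Gaussian by $h$ gives
\[
\E[\ell_sH(z+s\zeta)\zeta]=\E[H(z_0+s\zeta)\zeta]-\tfrac1sH_s(z_0)(z-z_0).
\]
The right side is the gradient of a quadratic function of $z$, because $H_s(z_0)$ is symmetric. Set $\chi_s=1$ for $s\le D$ and $\chi_s=1-\ell_s$ for $s>D$. Collect $U(z_0)$ and all the gradient terms arising in (\ref{parts}) into $\nabla\Phi$. Then
\begin{align}
T_\nu(z)-\nabla\Phi(z)={}&U(z)-U(z_0)\notag\\
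&-2\int_0^Rm(s)\E[\chi_sH(z+s\zeta)\zeta]\,ds. \label{decomp}
\end{align}

Fix $z\in\Z$. Let $\zeta_*$ be the component of $\zeta$ along $z-z_0$, or along any unit vector if $z=z_0$. Put $Y=(1+|\zeta_*|)e^{|\zeta_*|}$, which does not depend on $s$. For $s>D$ we have $\|h\|\le D/s<1$, so the inequality $|1-e^v|\le|v|e^{v_+}$ gives
\[
|\chi_s|\le Y\min\{1,D/s\}\quad\text{for all }s>0.
\]
Since $H\succeq0$, we have $|u^\top H\zeta|\le(u^\top Hu)^{1/2}(\zeta^\top H\zeta)^{1/2}$. By the Cauchy--Schwarz inequality in $(s,\zeta)$, the inner product of the last term of (\ref{decomp}) with $u$ is at most $2\sqrt{I_1I_2}$ in absolute value, where
\begin{align*}
I_1&=\int_0^\infty\min\{1,D^2/s^2\}\,u^\top H_s(z)u\,ds,\\
I_2&=\E\Big[Y^2\int_0^\infty\zeta^\top H(z+s\zeta)\zeta\,ds\Big].
\end{align*}

The Cauchy tail controls $I_1$. Indeed, $\mu\le D$ implies
\[
\min\{1,D^2/s^2\}\le\frac{2D^2}{\mu^2+s^2}=\frac{\pi D^2}\mu m'(s),
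\]
so $I_1\le(\pi D^2/\mu)\,u^\top S_\nu(z)u$. Boundedness of the operator controls $I_2$. Its inner integrand is $\partial_s\langle W(z+s\zeta),\zeta\rangle$, so the inner integral is at most $2L\|\zeta\|$. Hence $I_2\le2L\sqrt n\,(\E Y^4)^{1/2}$. This proves (\ref{star}) with $c_0=8\pi(\E Y^4)^{1/2}$.

Finally, (\ref{star}) and (\ref{basic}) give $\|\nabla\Phi\|\le2L+\Gamma\sqrt{L/\mu}$ on $\Z$. As $2LD\le\Gamma^2$ and $D\sqrt{L/\mu}\le\Gamma$, we obtain $\osc\Phi\le2\Gamma^2$.

\section*{Appendix E\\ Proof of Lemma \ref{low}}

With one agent in each network, (\ref{alg}) reads $z^{k+1}=P_\Z(z^k-\alpha_kg^k)$, where $g^k=(g_{11}^k,-g_{21}^k)$ has conditional mean $T_\nu(z^k)$. Each oracle has norm at most $C\omega\|\zeta\|^2$ if $\sigma\|\zeta\|\le6$, and at most $2\|\zeta\|^2$ otherwise. The indicator of $\{\sigma\|\zeta\|>6\}$ is at most $e^{\|\zeta\|^2/4-9/\sigma^2}$. Therefore
\begin{equation}
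\E\|g^k\|^2\le C(\omega^2+b). \label{noise}
\end{equation}

We next bound the curvature. Let $\kappa_\sigma=\max_\pm\sup_{\mathcal X}\partial_p^2(\Theta_\pm)_\sigma$, and let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. We claim that $\E\kappa_\sigma\le C\kappa$. In case (a), $\partial_p^2\Theta_\pm$ is a mass $2$ at $p=\mp B$. Thus $\kappa_\sigma\le2\varphi_\sigma(B-1)$, as required.

In case (b), it suffices by symmetry to treat $\Theta_+$. Fix $x\in\mathcal X$, let $\tilde\xi$ be standard Gaussian in $\R^d$, and put
\[
\varrho=\|\tilde x+\sigma\tilde\xi\|,\qquad h=\max\{(\varrho-8)/\lambda,-B\}.
\]
Given $\varrho$, the measure $\partial_p^2\Theta_+$ consists of masses $\lambda$ at $h$ and at $-2B-h$. Both points have absolute value at least $|h|$, so
\begin{equation}
\partial_p^2(\Theta_+)_\sigma(x)\le2\lambda\,\E_{\tilde\xi}\,\varphi_\sigma\big((|h|-1)_+\big). \label{kinks}
\end{equation}
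The density of $\varrho$ is at most $C\varrho^{d-1}\sigma^{-d}e^{-(\varrho-1)_+^2/(2\sigma^2)}$. The event $h=-B$ implies $\varrho\le8$, so it has probability at most $C\sigma^{-d}$. Since $(B-1)^2/2\ge6+B^2/4$, its contribution to (\ref{kinks}) is at most
\[
C\lambda\sigma^{-d-1}e^{-B^2/(4\sigma^2)}e^{-6/\sigma^2}\le C\lambda B^{-d-1}e^{-6/\sigma^2}.
\]
On the event $h>-B$ we have $\varrho\ge7$, where the density is at most $C\sigma^{-1}e^{-9/\sigma^2}$. Substituting $d\varrho=\lambda\,dh$ bounds this contribution by
\[
C\lambda^2\sigma^{-1}(1+\sigma^{-1})e^{-9/\sigma^2}\le C\lambda^2e^{-6/\sigma^2}.
\]
As $\lambda=B^{-d-1}$, the claim follows.

The convex combinations described after (\ref{hard}) now show that $\partial_p^2F_\nu$ and $-\partial_q^2F_\nu$ are at most $C\kappa$ on $\Z$. The cost is invariant under $(p,q)\mapsto(-p,-q)$, so $\partial_pF_\nu=\partial_qF_\nu=0$ whenever $p=q=0$. Integrate along the segment from $(0,0)$ to $(p,q)$ with $\tilde x,\tilde y$ fixed. The mixed derivatives cancel, and we obtain
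\begin{equation}
p\,\partial_pF_\nu-q\,\partial_qF_\nu\le C\kappa\quad\text{on }\Z. \label{radial}
\end{equation}

Choose a smooth $\psi$ with $0\le\psi'\le1$ that equals the identity on $[0,1/4]$ and is constant on $[1,\infty)$. The function $\Psi(z)=\psi(p^2+q^2)$ has a bounded Hessian and satisfies $\Psi\circ P_\Z=\Psi$. Taylor's formula, (\ref{noise}) and (\ref{radial}) give
\[
\E\Psi(z^{k+1})\ge\E\Psi(z^k)-C\kappa\alpha_k-C(\omega^2+b)\alpha_k^2.
\]
Sum over the steps, using $\Psi(z^0)=1/4$, $\sum_{l<k}\alpha_l\le Ck^{1-\theta}$ and $\sum\alpha_l^2<\infty$. The lemma follows because $\Gap=\omega(|p|+|q|)\ge\omega\Psi$ on $\Z$.

\end{document}
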